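# When Does a System of Equilibrium Problems Satisfy a Bregman–Lipschitz Condition? A Rademacher Criterion in UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bregman extragradient methods in reflexive Banach spaces rest on the assumption that the bifunctions are Lipschitz relative to a Bregman distance. We study when such a distance exists. In a UMD space, a family of bifunctions and its translates satisfy the assumption for one admissible function of quadratic growth if and only if the family obeys a Rademacher version of the classical Lipschitz-type condition. For Lipschitz monotone operators on a UMD space, the corresponding condition also characterizes the algorithm: it holds exactly when one admissible function and one constant stepsize give convergence for all shifts of the operators and all finite-dimensional feasible sets on which a solution exists. In this sense, the bilinear saddle problem on $X\times X^*$, with $X$ reflexive, can be solved exactly when $X$ is UMD. Every Lipschitz monotone problem on a reflexive space can be solved exactly when the space has an equivalent 2-uniformly convex norm. The general existence proof is nonconstructive.

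**Keywords:** equilibrium problem; extragradient method; Bregman distance; Lipschitz-type condition; UMD space; R-boundedness

**MSC:** 47J25; 65K15; 90C33; 46B09

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $g:C\times C\to\mathbb R$. The equilibrium problem asks for $x^*\in C$ such that
$$g(x^*,y)\ge0\qquad\forall y\in C.$$
Its solution set is denoted by $EP(g)$. For an operator $F:E\to E^*$, the choice $g_F(x,y)=\langle Fx,y-x\rangle$ gives a variational inequality. Throughout, we write
$$\delta_g(x,y,z)=g(x,z)-g(x,y)-g(y,z).$$
In particular, $\delta_{g_F}(x,y,z)=\langle Fx-Fy,z-y\rangle$.

Quoc, Muu and Nguyen [1] extended the extragradient method of Korpelevich [2] to equilibrium problems satisfying Mastroeni's condition [3]
$$\delta_g(x,y,z)\le c_1\|y-x\|^2+c_2\|z-y\|^2. \tag{1}$$
Outside Hilbert spaces, the analysis uses a strongly convex distance-generating function [4]. This leads to the assumption that $E$ is 2-uniformly convex, which excludes $L_p$ for $p>2$.

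Eskandani, Raeisi and Rassias [5] passed to reflexive spaces by replacing the squared norms in (1) with the Bregman distance $D_f$ of a convex function $f$. After $f$ is multiplied by a constant, their condition reads
$$\delta_g(x,y,z)\le D_f(y,x)+D_f(z,y)\qquad\forall x,y,z\in C. \tag{BL}$$
For operators, this is the relative Lipschitzness of Cohen, Sidford and Tian [6]. Bokodisa, Jolaoso and Aphane [7] proposed a parallel hybrid method for systems of such problems, with a stepsize designed to avoid knowledge of the constants.

In [5,7], the existence of a suitable $f$ is a hypothesis, and a restrictive one. On $\ell_p$ with $p>2$, homogeneity shows that no nonzero linear operator satisfies (BL) for any multiple of $\|\cdot\|_p^p$. We therefore ask which systems satisfy (BL) for *some* $f$, and whether the method can work when there is none. We prove the following, with the terms defined in Sections 2 and 3.

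1. In a UMD space, a family of bifunctions and its translates satisfy (BL) for one admissible $f$ of quadratic growth exactly when a Rademacher form of (1) holds (Theorem 1).
2. For Lipschitz monotone operators on a UMD space, taken with all their shifts, three properties coincide: being R-Lipschitz, satisfying (BL) for one admissible $f$, and being solvable on finite-dimensional feasible sets with one admissible $f$ and one constant stepsize (Theorem 2).
3. For this notion of solvability, the UMD property is necessary for the bilinear saddle problem on $X\times X^*$. An equivalent 2-uniformly convex norm is necessary if every Lipschitz monotone operator is to be covered (Theorem 3).

The closest earlier result known to us is that of Kalton, Konyagin and Veselý [8]: a quadratic form is a difference of continuous convex functions exactly when its operator is a UMD operator. That theorem concerns symmetric linear operators and second differences at one point. Sherman [9] introduced regularizers that couple primal and dual variables in box–simplex games, and Jambulapati and Tian [10] showed that his area convexity implies a relaxed form of (BL). Burkholder's functions for UMD spaces were used in online learning in [11].

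Condition (BL) involves gradients at two different points, so the usual Bellman function construction does not apply directly. We instead dualize (BL) to an inequality for flows on finite graphs, which we prove by reading a Markov chain in both directions of time. Time reversal was used for another problem of Banach space geometry in [12].

## 2. Preliminaries

For a differentiable convex function $f$, put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

**Definition 1.** A convex Fréchet differentiable function $f:E\to\mathbb R$ is *admissible* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ and, on every ball, $f$ is bounded and uniformly convex and $\nabla f$ is uniformly continuous.

Admissible functions are Legendre and totally convex, as required in [5,7]. We use the following standard properties [13]. The sublevel sets of $D_f$ in either variable are bounded. If one of the sequences $(u_n)$, $(v_n)$ is bounded, then $D_f(u_n,v_n)\to0$ if and only if $u_n-v_n\to0$. In that case, $D_f(x,u_n)-D_f(x,v_n)\to0$ for every $x$.

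Let $r_j,r_j'$ be independent uniform random signs. For a finite sequence in a Banach space, set
$$\|(x_j)\|_R=\Big(\mathbb E\Big\|\sum_jr_jx_j\Big\|^2\Big)^{1/2}.$$
This norm is invariant under permutations and does not increase when terms are deleted.

**Definition 2.** A family $\mathcal G$ of bifunctions on $C\times C$ is of *Rademacher–Lipschitz type* if there is $L>0$ such that
$$\sum_j\delta_{g_j}(x_j,y_j,z_j)\le L\big(\|(y_j-x_j)\|_R^2+\|(z_j-y_j)\|_R^2\big) \tag{2}$$
for all finite choices of $g_j\in\mathcal G$ and $x_j,y_j,z_j\in C$. A family $\mathcal F$ of operators $E\to E^*$ is *R-Lipschitz* if there is $L>0$ such that
$$\|(F_jx_j-F_jy_j)\|_R\le L\|(x_j-y_j)\|_R$$
for all finite choices of $F_j\in\mathcal F$ and $x_j,y_j\in E$.

In a space of cotype 2, and in particular in a Hilbert space, (2) is equivalent to (1) with uniform constants. Both properties in Definition 2 are preserved by finite unions. For linear operators, R-Lipschitz means R-bounded [14]. Since $\sum_j\langle\xi_j,k_j\rangle\le\|(\xi_j)\|_R\|(k_j)\|_R$, the bifunctions $g_F$ of an R-Lipschitz family satisfy (2).

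The space $E$ is *UMD* if there is $\beta$ such that $\mathbb E\|\sum\varepsilon_jd_j\|^2\le\beta^2\,\mathbb E\|\sum d_j\|^2$ for all finite square-integrable martingale difference sequences $(d_j)$ in $E$ and all signs $\varepsilon_j$. Then
$$\beta^{-2}\,\mathbb E\Big\|\sum d_j\Big\|^2\le\mathbb E\|(d_j)\|_R^2\le\beta^2\,\mathbb E\Big\|\sum d_j\Big\|^2. \tag{3}$$
Lebesgue, Sobolev and Schatten spaces with $1<p<\infty$ are UMD. So are duals and finite products of UMD spaces.

**Lemma 1** ([14–16]).

(i) *A UMD space has an equivalent norm that is uniformly convex and uniformly smooth.*

(ii) *A UMD space has nontrivial type: $\|(x_j)\|_R\le\tau(\sum\|x_j\|^\alpha)^{1/\alpha}$ for some $\alpha\in(1,2]$ and $\tau>0$.*

(iii) *A UMD space is K-convex: for $\xi_j\in E^*$, the norm $\|(\xi_j)\|_R$ is at most a constant times $\sup\{\sum\langle\xi_j,k_j\rangle:\|(k_j)\|_R\le1\}$.*

(iv) *If harmonic conjugation is bounded on $L_2(\mathbb T;X)$, then $X$ is UMD.*

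(v) *There are uniformly convex spaces that are not UMD.*

Call a space *2-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^2$ for some $c>0$.

**Lemma 2** ([15,17,18]).

(i) *The norm of a 2-convexifiable space can be chosen uniformly smooth and with strongly convex square.*

(ii) *A space is 2-convexifiable if all its separable closed subspaces are.*

(iii) *A space is 2-convexifiable if it carries a strongly convex function $f$ that is bounded on bounded sets.*

(iv) *If $X$ and $X^*$ are 2-convexifiable, then $X$ is isomorphic to a Hilbert space.*

For (iii), take a sublevel set of $f(x)+f(-x)$ as the new unit ball. The next lemma is a form of McConnell's decoupling inequality [19].

**Lemma 3.** *Let $E$ be UMD. Let $V_j,V_j'$ be bounded $E$-valued random variables adapted to a filtration $(\mathfrak F_j)$. Suppose that, given $\mathfrak F_{j-1}$, the variables $V_j,V_j'$ are independent and have the same law. Then $\mathbb E\|(V'_j)\|_R^2\le\beta^2\,\mathbb E\|(V_j)\|_R^2$.*

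**Proof.** Put $U_j=r_jV_j$ and $U_j'=r_j'V_j'$. Given $\mathfrak F_{j-1}$ and the earlier signs, the pair $(U_j,U_j')$ is exchangeable and has mean zero. Hence
$$\tfrac12(U_1+U_1'),\ \tfrac12(U_1-U_1'),\ \tfrac12(U_2+U_2'),\ \tfrac12(U_2-U_2'),\dots$$
is a martingale difference sequence. Its sum is $\sum U_j$, and its alternating sum is $\sum U_j'$. ∎

## 3. Results

Let $f$ be admissible, let $\lambda>0$, and let $g(x,\cdot)$ be convex and lower semicontinuous. The algorithms in [5,7] are built on the following iteration.

**Algorithm 1** (Bregman extragradient method).

*Step 0.* Choose $x_0\in C$.

*Step 1.* Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda g(x_n,y)+D_f(y,x_n)\},\qquad z_n=\operatorname*{argmin}_{y\in C}\{\lambda g(y_n,y)+D_f(y,x_n)\}.$$

*Step 2.* Set $x_{n+1}=z_n$ and return to Step 1.

A *translate* of $g$ is a bifunction $g(\cdot-w,\cdot-w)$ on $C+w$. A *shift* of $F$ is an operator $F(\cdot-w)+w^*$, where $w\in E$ and $w^*\in E^*$.

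**Definition 3.** A pair $(f,\lambda)$ *solves* a family $\mathcal F$ of monotone operators if the following holds. For every shift $F$ of a member of $\mathcal F$, every finite-dimensional closed convex $C$ with $EP(g_F)\neq\emptyset$, and every $x_0\in C$, the sequence $(x_n)$ of Algorithm 1 converges to a point of $EP(g_F)$. The family is *solvable* if such a pair exists.

Shifts are included so that $f$ does not depend on where the problem is located. For a linear operator, they only change the right-hand side. The restriction to finite-dimensional sets strengthens our necessity results. Arbitrary feasible sets are treated in Corollary 1.

We first construct $f$. In Lemmas 4 and 5, $E$ is UMD, $U$ is its open unit ball, and $\Gamma:E\times E\to[0,\infty)$ satisfies
$$\sum_j\Gamma(h_j,k_j)\le L\big(\|(h_j)\|_R^2+\|(k_j)\|_R^2\big) \tag{4}$$
for all finite sequences. With $\alpha,\tau$ as in Lemma 1(ii), put $K=8L\beta^4(1+\beta\tau)^2$.

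Let $S\subset U$ be finite and nonempty. Take weights $a(x,y,z)\ge0$ on $S^3$, and weights $b(x,z)\ge0$ on those pairs in $S^2$ whose midpoint lies in $S$. They define a directed multigraph on $S$:

- Each triple gives a *first edge* $x\to y$ and a *second edge* $y\to z$, both of weight $a(x,y,z)$.
- Each pair gives two *merging edges*, from $x$ and from $z$ to $(x+z)/2$, both of weight $b(x,z)$.

For an edge $e$, let $\omega_e$ be its weight and let $v_e$ be its head minus its tail. Let $\operatorname{net}(x)$ be the weight entering $x$ minus the weight leaving $x$. Let $\operatorname{drift}(x)$ be the sum of $\omega_ev_e$ over the non-merging edges leaving $x$.

**Lemma 4.** *If $\operatorname{drift}(x)=0$ for all $x\in S$, then*
$$\sum a(x,y,z)\,\Gamma(y-x,z-y)\le K\Big(\sum\operatorname{net}(x)_++\sum b(x,z)\|x-z\|^\alpha\Big).$$

**Proof.** *Step 1: a random path.* Put $\theta_e=\|v_e\|^\alpha<1$ for merging edges and $\theta_e=0$ for the others. Put $\omega_e'=(1-\theta_e)\omega_e$. Fix $\eta>0$ and define
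$$\nu(x)=\eta+\operatorname{net}(x)_-+\sum_{e\text{ into }x}\theta_e\omega_e,\qquad\kappa(x)=\eta+\operatorname{net}(x)_++\sum_{e\text{ out of }x}\theta_e\omega_e.$$
Then
$$m(x):=\nu(x)+\sum_{e\text{ into }x}\omega_e'=\kappa(x)+\sum_{e\text{ out of }x}\omega_e'.$$
Since $\sum\operatorname{net}(x)=0$, we also have
$$Z:=\sum\nu(x)=\sum\kappa(x)\le\eta|S|+\sum\operatorname{net}(x)_++\sum b(x,z)\|x-z\|^\alpha. \tag{5}$$

Start a Markov chain with law $\nu/Z$. At $x$, it follows an outgoing edge $e$ with probability $\omega_e'/m(x)$ and stops with probability $\kappa(x)/m(x)$. Denote its path by $X_0,e_1,X_1,\dots,e_N,X_N$. The length $N$ has a geometric tail, so the inequalities for finite sequences used below extend to this path by dominated convergence.

The expected number of visits to $x$ is $m(x)/Z$. Indeed, $m/Z$ solves $\mu=\nu/Z+\mu P$, where the transition matrix $P$ has all row sums below one.

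A given path $x_0,e_1,\dots,e_n,x_n$ has probability
$$\frac{\nu(x_0)\,\omega'_{e_1}\cdots\omega'_{e_n}\,\kappa(x_n)}{Z\,m(x_0)\cdots m(x_n)}.$$
Hence the reversed path is also a Markov chain. It starts with law $\kappa/Z$. At $x$, it goes back along an incoming edge $e$ with probability $\omega_e'/m(x)$ and stops with probability $\nu(x)/m(x)$.

*Step 2: two martingales.* Write $v_{e_j}=d_j+o_j$, where $d_j=0$ if $e_j$ is merging and $o_j=0$ otherwise. The drift condition says that $(d_j)$ is a martingale difference sequence for the forward chain. The merging edges into a vertex come in pairs with equal $\omega'_e$ and opposite $v_e$. So $(o_j)$, read backwards, is a martingale difference sequence for the reversed chain.

Let $\Theta=\sum_j\theta_{e_j}=\sum_j\|o_j\|^\alpha$. At $x$, the expected next contribution to $\Theta$ is at most $\kappa(x)/m(x)$, which is the probability of stopping. The chain stops once, so the expected remaining contribution is at most $1$ from every state. As $\theta_e\le1$, expanding the square gives $\mathbb E\Theta^2\le\mathbb E\Theta+2\,\mathbb E\Theta\le3$.

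By (3) and Lemma 1(ii),
$$\mathbb E\Big\|\sum o_j\Big\|^2\le\beta^2\tau^2\,\mathbb E\Theta^{2/\alpha}\le4\beta^2\tau^2.$$
Since $\sum d_j=X_N-X_0-\sum o_j$ and $\|X_N-X_0\|\le2$, another use of (3) gives
$$\mathbb E\|(d_j)\|_R^2\le4\beta^2(1+\beta\tau)^2. \tag{6}$$

*Step 3: marks.* Given the path, attach independent marks $(H_j,H_j')$ to the times $0\le j\le N$. If $X_j=y$, choose a triple $(x,y,z)$ with probability $a(x,y,z)/m(y)$ and put $(H_j,H'_j)=(y-x,z-y)$. With the remaining probability, put $(H_j,H_j')=(0,0)$. By (4),
$$\frac1Z\sum a(x,y,z)\,\Gamma(y-x,z-y)\le\mathbb E\sum_j\Gamma(H_j,H_j')\le L\,\mathbb E\big(\|(H_j)\|_R^2+\|(H'_j)\|_R^2\big). \tag{7}$$

Let $V_j=v_{e_j}$ if $j\le N$ and $e_j$ is a second edge, and let $V_j=0$ otherwise. The second edges leaving $y$ correspond exactly to the triples with middle point $y$. Thus, given the path up to time $j-1$ and the marks before that time, $V_j$ and $H'_{j-1}$ are independent and have the same law. Lemma 3 gives
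$$\mathbb E\|(H'_j)\|_R^2\le\beta^2\,\mathbb E\|(V_j)\|_R^2\le\beta^2\,\mathbb E\|(d_j)\|_R^2.$$

The first edges entering $y$ also correspond exactly to the triples with middle point $y$. The same argument, applied to the reversed chain and the first edges, gives $\mathbb E\|(H_j)\|_R^2\le\beta^2\,\mathbb E\|(d_j)\|_R^2$.

By (6), the right side of (7) is at most $K$. Now use (5) and let $\eta\to0$. ∎

**Lemma 5.** *There is a convex Fréchet differentiable function $\varphi:U\to[0,K]$, with $\nabla\varphi$ uniformly continuous on $\frac34U$, such that*
$$\Gamma(y-x,z-y)\le D_\varphi(y,x)+D_\varphi(z,y)\qquad\forall x,y,z\in U.$$

**Proof.** For finite $S\subset U$, consider unknowns $\varphi(x)\in[0,K]$ and $\xi(x)\in E^*$, where $x\in S$. Put $D(y,x)=\varphi(y)-\varphi(x)-\langle\xi(x),y-x\rangle$. Impose
$$D(y,x)+D(z,y)-\Gamma(y-x,z-y)\ge0, \tag{8}$$
$$2\varphi\big(\tfrac{x+z}2\big)-\varphi(x)-\varphi(z)+K\|x-z\|^\alpha\ge0 \tag{9}$$
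whenever all the points involved lie in $S$. Only the restrictions of the $\xi(x)$ to the span of $S$ matter, so this is a finite-dimensional linear system.

Suppose it has no solution. By Farkas' lemma, there are weights $a,b\ge0$ for which the weighted sum of the left sides is negative for all allowed $\varphi,\xi$. This sum equals
$$\sum\operatorname{net}(x)\varphi(x)-\sum\langle\xi(x),\operatorname{drift}(x)\rangle-\sum a\,\Gamma(y-x,z-y)+K\sum b\,\|x-z\|^\alpha.$$
Since $\xi$ is unrestricted, every drift vanishes. Taking $\varphi=K$ where $\operatorname{net}>0$, and $\varphi=0$ elsewhere, contradicts Lemma 4. So there is a solution $(\varphi_S,\xi_S)$.

Taking $z=y$ in (8) gives $D\ge0$. Hence $|\langle\xi_S(x),v\rangle|\le K/t$ whenever $t>0$ and $x,x\pm tv\in S$. Take limits of $\varphi_S(x)$ and $\langle\xi_S(x),v\rangle$ along an ultrafilter refining the order filter on the finite subsets of $U$. We obtain $\varphi:U\to[0,K]$ and functionals $\xi(x)$ of norm at most $K/(1-\|x\|)$ that satisfy (8) and (9) throughout $U$.

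The function $\varphi$ has a subgradient everywhere, so it is convex. By (9),
$$0\le D(x+h,x)\le D(x+h,x)+D(x-h,x)\le4K\|h\|^\alpha\qquad(x\pm h\in U).$$
Thus $\xi$ is the Fréchet derivative of $\varphi$. Finally, let $x,y\in\frac34U$ and $\|v\|=\|x-y\|<\frac18$. The three-point identity gives
$$\langle\xi(y)-\xi(x),v\rangle=D(y+v,x)-D(y+v,y)-D(y,x)\le16K\|x-y\|^\alpha.$$
Hence $\|\xi(y)-\xi(x)\|\le16K\|x-y\|^{\alpha-1}$. ∎

The next lemma joins functions given at different scales. It holds in every Banach space.

**Lemma 6.** *Let $K>0$, and let $\varphi_j:U\to[0,K]$, $j\in\mathbb Z$, be convex. There is a convex function $G$ on $E$ with $0\le G(x)\le cK\|x\|^2$, where $c$ is an absolute constant, that has the following properties.*

(i) *If $2^{j-3}\le\|y\|<2^{j-2}$, then $G-4^j\varphi_j(2^{-j}\,\cdot)$ is convex on the closed ball with centre $y$ and radius $\|y\|/2$.*

(ii) *If the norm is uniformly smooth and each $\varphi_j$ has a uniformly continuous derivative on $\frac34U$, then $G$ has a uniformly continuous derivative on bounded sets.*

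**Proof.** We may assume $K=1$. Let $\chi$ be a smooth convex function on $\mathbb R$ with $\chi(s)=|s|$ for $|s|\ge1$. Put $M(s,s')=\frac12(s+s'+\chi(s-s'))$. Then $M$ is convex and nondecreasing in each variable. Also $M(s,s')\ge\max(s,s')$, with equality if $|s-s'|\ge1$.

Writing $t=\|x\|$, define on $U$
$$\psi_j=\varphi_j+64t-3,\qquad G_j=M\big(M(0,\psi_j),\,88t-16\big).$$
Then $G_j$ is convex and nonnegative, and
$$G_j=0\ \ (t\le\tfrac1{64}),\qquad G_j=\psi_j\ \ (\tfrac1{16}\le t\le\tfrac12),\qquad G_j=88t-16\ \ (t\ge\tfrac58).$$
Extend $G_j$ to $E$ by the last formula. The extension is convex and satisfies $0\le G_j\le88t$, so it is $88$-Lipschitz.

Put $G(x)=\sum_j4^jG_j(2^{-j}x)$. Only indices with $2^j<64\|x\|$ contribute, so $G(x)\le88\cdot128\|x\|^2$. On the ball in (i), we have $\frac1{16}\le\|2^{-j}x\|\le\frac12$, which proves (i). In case (ii), each $\nabla G_j$ is uniformly continuous, and the series $\sum_j2^j\nabla G_j(2^{-j}x)$ converges uniformly on bounded sets. ∎

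**Theorem 1.** *Let $E$ be a UMD space, and let $\mathcal G$ be any family of bifunctions on $C\times C$. The following are equivalent.*

(a) *$\mathcal G$ is of Rademacher–Lipschitz type.*

(b) *There is an admissible $f$, with $0\le f\le c\|\cdot\|^2$ for some $c$, for which every translate of every $g\in\mathcal G$ satisfies* (BL).

**Proof.** Let $\Gamma(h,k)$ be the supremum of $0$ and of all numbers $\delta_g(y-h,y,y+k)$ with $g\in\mathcal G$ and $y-h,y,y+k\in C$. Deleting terms does not increase $\|\cdot\|_R$, so (a) is equivalent to (4). Condition (BL) for all translates is equivalent to
$$\Gamma(y-x,z-y)\le D_f(y,x)+D_f(z,y)\qquad\forall x,y,z\in E. \tag{10}$$

Assume (a), and renorm $E$ as in Lemma 1(i). Each function $4^{-j}\Gamma(2^jh,2^jk)$ satisfies (4) with the same constant. Let $\varphi_j$ be the function given for it by Lemma 5, and let $G$ be given by Lemma 6. For every $c'>0$, the function $f=G+c'\|\cdot\|^2$ is admissible and has quadratic growth.

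To check (10), let $\rho=\max(\|y-x\|,\|z-y\|)$. Since $\Gamma(0,0)=0$, we may assume $\rho>0$. If $\rho\le\|y\|/2$, then (10) follows from Lemmas 5 and 6(i). Otherwise, all three points have norm at most $3\rho$. By uniform convexity and homogeneity, the right side of (10) is then at least $c'c_0\rho^2$, where $c_0>0$ depends only on the norm. The left side is at most $2L\rho^2$ by (4). So $c'=2L/c_0$ gives (b).

Assume (b). Consider the random walk from $0$ with increments $r_1h_1,r_1'k_1,r_2h_2,r_2'k_2,\dots$, and let $W$ be its endpoint. Then $\mathbb Ef(W)-f(0)$ is the expected sum of the Bregman distances along the walk. The event $r_j=r_j'=1$ has probability $\frac14$, so (10) gives
$$\tfrac14\sum_j\Gamma(h_j,k_j)\le\mathbb Ef(W)\le2c\big(\|(h_j)\|_R^2+\|(k_j)\|_R^2\big).$$
This is (4). ∎

We now turn to the algorithm. In Lemmas 7 and 9, $E$ is any reflexive space. Lemma 7 is the standard extragradient estimate [5,6].

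**Lemma 7.** *Let $0<\lambda<1$. If $g$ satisfies* (BL), *then for every $v\in C$,*
$$D_f(v,z_n)\le D_f(v,x_n)-(1-\lambda)\big(D_f(y_n,x_n)+D_f(z_n,y_n)\big)+\lambda g(y_n,v). \tag{11}$$
*Consequently, $(f,\lambda)$ solves every family of continuous monotone operators all of whose shifts satisfy* (BL).

**Proof.** The optimality conditions in Step 1 give
$$\lambda\big(g(x_n,z_n)-g(x_n,y_n)\big)\ge D_f(y_n,x_n)+D_f(z_n,y_n)-D_f(z_n,x_n),$$
$$\lambda\big(g(y_n,v)-g(y_n,z_n)\big)\ge D_f(z_n,x_n)+D_f(v,z_n)-D_f(v,x_n).$$
Adding them and using (BL) gives (11).

In the setting of Definition 3, every solution $x^*$ has $g(y_n,x^*)\le0$. Hence $D_f(x^*,x_n)$ is nonincreasing, $(x_n)$ is bounded, and both $y_n-x_n$ and $z_n-y_n$ tend to $0$. Then (11) gives $\liminf g(y_n,v)\ge0$ for all $v\in C$. So a cluster point $w$ of $(x_n)$ is a solution. The sequence $D_f(w,x_n)$ is nonincreasing and has a null subsequence, whence $x_n\to w$. ∎

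**Lemma 8.** *Let $\phi$ be admissible on Euclidean space $\mathbb R^d$, and let $B:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with $B(0)=0$. Suppose that $\nabla\phi$ and $B$ are differentiable at $0$, and that*
$$\lambda\,\sigma_{\min}(B'(0))>3\|\nabla^2\phi(0)\|,$$
*where $\sigma_{\min}$ is the least singular value. Then $0$ is the only zero of $B$. Moreover, Algorithm 1 for $\phi$, $g_B$ and $C=\mathbb R^d$ has an orbit that does not converge to $0$.*

**Proof.** The zero set of $B$ is convex and has $0$ as an isolated point, so it equals $\{0\}$. One iteration $x\mapsto Tx$ is given by
$$\nabla\phi(y)=\nabla\phi(x)-\lambda B(x),\qquad\nabla\phi(Tx)=\nabla\phi(x)-\lambda B(y).$$
Since $\nabla\phi$ is a homeomorphism, $y$ and $Tx$ depend continuously on $x$ and vanish at $x=0$.

For some $c>0$ and all small $u$, we have $|\nabla\phi(u)-\nabla\phi(0)|\le c|u|$ and $\lambda|B(u)|\ge3c|u|$. For small $x$, this gives $3|x|\le|x|+|y|$ and $3|y|\le|x|+|Tx|$. Thus there is $\rho>0$ such that $|Tx|\ge5|x|$ whenever $|x|<\rho$.

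An orbit can therefore converge to $0$ only by reaching it. If every orbit did so, the closed unit ball would be covered by the disjoint closed sets
$$\{0\}\quad\text{and}\quad\{x:T^nx=0,\ |T^{n-1}x|\ge\rho\},\quad n\ge1.$$
This contradicts Sierpiński's theorem [20] that a compact connected metric space has no nontrivial partition into countably many closed sets. ∎

For a family $\mathcal F$, define
$$\gamma(h,k)=\sup\Big\{\frac{|\langle F(x+th)-Fx,k\rangle|}{|t|}:F\in\mathcal F,\ x\in E,\ t\ne0\Big\}.$$
This function is absolutely homogeneous in each variable. Below, $\Delta$ is the distributional Laplacian in $(s,t)\in\mathbb R^2$.

**Lemma 9.** *Suppose that $(f,\lambda)$ solves a family $\mathcal F$ of Lipschitz monotone operators. Then*
$$\Delta f(y+sh+tk)\ge\tfrac\lambda9\,\gamma(h,k)\qquad\forall y,h,k\in E. \tag{12}$$
*Moreover, there are a constant $c$ and a convex function $G$ with $0\le G\le c\|\cdot\|^2$ such that*
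$$\Delta G(y+sh+tk)\ge\gamma(h,k)\qquad\forall y,h,k\in E. \tag{13}$$

**Proof.** We use the theorems of Rademacher and Alexandrov [21,22]. In finite dimensions, Lipschitz maps and gradients of convex functions are differentiable almost everywhere. The pointwise Hessian of a convex function is symmetric and is dominated by its distributional Hessian.

*Lines.* Fix $F\in\mathcal F$, $x\in E$ and $h\ne0$. Let $\psi(s)=\langle F(x+sh),h\rangle$ be differentiable at $s_0$. Let $w$ be any point for which $\phi(s)=f(w+sh)$ is twice differentiable at $0$. Apply Lemma 8 on $C=w+\mathbb Rh$ to the shift
$$F(\,\cdot-w+x+s_0h)-F(x+s_0h).$$
It gives $\lambda\psi'(s_0)\le3\phi''(0)$. Taking the supremum over $F,x,s_0$, we find that the second derivative of $f$ in direction $h$ is at least $\lambda\gamma(h,h)/3$ on every line parallel to $h$. Therefore
$$\Delta f(y+sh+tk)\ge\tfrac\lambda3\big(\gamma(h,h)+\gamma(k,k)\big). \tag{14}$$
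By homogeneity, this proves (12) when $h,k$ are linearly dependent.

*Planes.* Let $h,k$ be independent. The map
$$\Psi(s,t)=\big(\langle F(x+sh+tk),h\rangle,\ \langle F(x+sh+tk),k\rangle\big)$$
is Lipschitz and monotone. Let $A$ be its derivative at some point. A shift moves that point to any prescribed point of $C=y+\operatorname{span}(h,k)$ and makes it a zero. So Lemma 8 gives
$$\Delta f(y+sh+tk)\ge\tfrac\lambda3\,\sigma_{\min}(A). \tag{15}$$
The symmetric part $A_s$ of $A$ is positive semidefinite, so $\|A_s\|\le\operatorname{tr}A\le\gamma(h,h)+\gamma(k,k)$. The skew part is a multiple of a rotation, so $\|A\|\le\sigma_{\min}(A)+2\|A_s\|$. By (14) and (15), the Laplacian is at least $\lambda\|A\|/9$. The supremum of $\|A\|$ is the Lipschitz constant of $\Psi$. Taking the supremum over $F$ and $x$ proves (12).

Finally, apply Lemma 6 with every $\varphi_j$ equal to $f-\inf f$ on $U$. Inequality (12) also holds for $4^jf(2^{-j}\,\cdot)$. By Lemma 6(i), it holds for $G$ off the set $\{(s,t):y+sh+tk=0\}$. This set is null unless $h=k=0$, and the Laplacian of a convex function is a nonnegative measure. So $9G/\lambda$ satisfies (13). ∎

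**Theorem 2.** *Let $E$ be a UMD space, and let $\mathcal F$ be a family of Lipschitz monotone operators $E\to E^*$. The following are equivalent.*

(a) *$\mathcal F$ is R-Lipschitz.*

(b) *There is an admissible $f$ for which all shifts of all members of $\mathcal F$ satisfy* (BL).

(c) *$\mathcal F$ is solvable.*

*In particular, a family of bounded monotone linear operators on $E$ is solvable if and only if it is R-bounded.*

**Proof.** Adding a constant to $F$ does not change $\delta_{g_F}$, so Theorem 1 shows that (a) implies (b). Lemma 7 shows that (b) implies (c).

Assume (c), and let $G$ be given by Lemma 9. Put $\phi(s,t)=G(y+sh+tk)$. By (13), the mean of $\phi$ on the unit circle is at least $\phi(0,0)+\gamma(h,k)/4$. For $|s|,|t|\le1$, convexity gives
$$\phi(s,t)\le\mathbb E\big[(1+rs)(1+r't)\,\phi(r,r')\big].$$
Averaging this over the circle, we obtain
$$\mathbb E\,G(y+rh+r'k)\ge G(y)+\gamma(h,k)/4.$$
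Iterating from $y=0$ gives
$$\sum_j\gamma(h_j,k_j)\le4\,\mathbb E\,G\Big(\sum_j(r_jh_j+r_j'k_j)\Big)\le8c\big(\|(h_j)\|_R^2+\|(k_j)\|_R^2\big).$$
By homogeneity in each variable, the right side can be replaced by $16c\|(h_j)\|_R\|(k_j)\|_R$. Hence
$$\sum_j\langle F_jx_j-F_jy_j,k_j\rangle\le16c\,\|(x_j-y_j)\|_R\|(k_j)\|_R.$$
Lemma 1(iii) now gives (a). ∎

We next show that the geometric assumptions are needed. For reflexive $X$, the saddle problem $\min_u\max_v\langle v,u\rangle$ on $X\times X^*$ has the monotone operator $J(u,v)=(v,-u)$.

**Theorem 3.** *Let $X$ and $E$ be reflexive Banach spaces.*

(i) *The following are equivalent: $X$ is UMD; $g_J$ satisfies* (BL) *on $X\times X^*$ for some admissible $f$; $\{J\}$ is solvable.*

(ii) *$\{J\}$ is solvable with a function of the form $f(u,v)=f_1(u)+f_2(v)$ if and only if $X$ is isomorphic to a Hilbert space.*

(iii) *$\{F\}$ is solvable for every Lipschitz monotone $F:E\to E^*$ if and only if $E$ is 2-convexifiable. Here $f$ and $\lambda$ may depend on $F$.*

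**Proof.** (i) By Theorem 1 and Lemma 7, it remains to show that solvability implies UMD. Here $\gamma(h,k)=|\langle Jh,k\rangle|$. Let $G$ be given by Lemma 9, with $\|(u,v)\|^2=\|u\|^2+\|v\|^2$.

Let $u$ and $v$ be harmonic polynomials in $(s,t)$ with values in $X$ and $X^*$. Let $\tilde u$ be the harmonic conjugate of $u$ with $\tilde u(0)=0$, and put $W=(u,v)$. Mollify $G$ on a finite-dimensional subspace containing the range of $W$. The smooth function $G_\varepsilon\ge0$ so obtained satisfies (13) on that subspace. Since $W$ is harmonic,
$$\Delta(G_\varepsilon\circ W)=G_\varepsilon''(W)(W_s,W_s)+G_\varepsilon''(W)(W_t,W_t)\ge|\langle v_s,u_t\rangle-\langle v_t,u_s\rangle|=\tfrac12\big|\Delta\langle v,\tilde u\rangle\big|.$$
The last equality follows from the Cauchy–Riemann equations. Thus both functions $2G_\varepsilon\circ W\pm\langle v,\tilde u\rangle$ are subharmonic. Taking means over the unit circle and letting $\varepsilon\to0$, we get
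$$\Big|\int_{\mathbb T}\langle v,\tilde u\rangle\Big|\le2c\int_{\mathbb T}\big(\|u\|^2+\|v\|^2\big).$$
Hence $\|\tilde u\|_{L_2(\mathbb T;X)}\le4c\|u\|_{L_2(\mathbb T;X)}$, and $X$ is UMD by Lemma 1(iv).

(ii) In a Hilbert space, take $f=\|u\|^2+\|v\|^2$ and apply Lemma 7. Conversely, suppose $(f_1+f_2,\lambda)$ solves $\{J\}$. Let $\|u\|=\|v\|=\langle v,u\rangle=1$, and put $\phi_1(s)=f_1(u_0+su)$ and $\phi_2(t)=f_2(tv)$. Applying (12) to $h=(\rho u,0)$ and $k=(0,v/\rho)$ gives
$$\rho^2\phi_1''(s)+\rho^{-2}\phi_2''(t)\ge\lambda/9\quad\text{for almost all }(s,t).$$
Let $\ell>0$ bound $\|\nabla f_2\|$ on the unit ball. Then $\phi_2''\le\ell$ on a set of positive measure. The choice $\rho^2=18\ell/\lambda$ gives $\phi_1''\ge\lambda^2/(324\ell)$ almost everywhere. So $f_1$ is strongly convex, and by symmetry so is $f_2$. Now apply Lemma 2(iii) and (iv).

(iii) If $E$ is 2-convexifiable, use the norm of Lemma 2(i). A large multiple of its square gives (BL) for all shifts of $F$, and Lemma 7 applies.

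Suppose $E$ is not 2-convexifiable. Fix $e\in E$ and $\zeta\in E^*$ with $\zeta(e)=1$. By Lemma 2(ii), some separable closed subspace $Y\subset\ker\zeta$ is not 2-convexifiable. Choose a bounded sequence $(\xi_j)_{j\ge1}$ in $E^*$ with $\xi_j(e)=0$ and $\sup_j|\xi_j(h)|=\|h\|$ for $h\in Y$.

Put $t_j=1-2^{-j}$. Inductively, choose first $c_j>0$ small and then $s_j\ge0$ large, so that
$$c_j\exp(t_js_i)\le2^{-j}c_i\exp(t_is_i)\ \ (i<j),\qquad\sum_{i<j}c_i\exp(t_is_j)\le\tfrac12c_j\exp(t_js_j).$$
Then the $j$-th term of $\sum_ic_i\exp(t_is_j)$ is at least half of the sum. Define
$$\psi(x)=\log\sum_jc_j\exp\big(t_j\zeta(x)\big)\cosh\xi_j(x).$$
The number $\psi''(x)(h,h)$ is the variance of $\eta(h)$, where $\eta$ takes the values $t_j\zeta\pm\xi_j$ with probabilities proportional to $c_j\exp\eta(x)$. These functionals form a bounded set, so $F=\nabla\psi$ is monotone and Lipschitz.

For $h\in Y$ and $x=s_je$, the variance is at least $\xi_j(h)^2/2$. Hence $\gamma(h,h)\ge\|h\|^2/2$ on $Y$. If $(f,\lambda)$ solved $\{F\}$, then (12) with $k=h$ would make $f$ strongly convex on $Y$. This contradicts Lemma 2(iii). ∎

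By Lemma 1(v), Theorems 1 and 2 therefore fail in some uniformly convex spaces, already for a single skew linear operator.

We finally return to the system considered in [7]. Let $g_1,\dots,g_N$ be bifunctions on $C\times C$, each satisfying:

- **A1.** $g(x,x)=0$, and $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **A2.** $\{g\}$ is of Rademacher–Lipschitz type.
- **A3.** $g(x,\cdot)$ is convex and lower semicontinuous.
- **A4.** Either $g(\cdot,y)$ is weakly sequentially upper semicontinuous, or $g=g_F$ with $F$ monotone and continuous.

Let $T_1,\dots,T_M:C\to C$ be Bregman relatively nonexpansive for some admissible $f_0$. This means that $D_{f_0}(x^*,T_jx)\le D_{f_0}(x^*,x)$ for all fixed points $x^*$, and that $u_n\rightharpoonup u$ and $u_n-T_ju_n\to0$ imply $T_ju=u$. Let $f$ be given by Theorem 1 for $\{g_1,\dots,g_N\}$.

**Algorithm 2** (Parallel hybrid method).

*Step 0.* Choose $x_0\in C$ and $\lambda\in(0,1)$.

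*Step 1.* For each $i$, compute $y_n^i,z_n^i$ from $x_n$ and $g_i$ as in Algorithm 1.

*Step 2.* Choose $i$ maximizing $D_f(y_n^i,x_n)+D_f(z_n^i,y_n^i)$ and $j$ maximizing $\|T_jx_n-x_n\|$. Put $\bar z_n=z_n^i$ and $\bar u_n=T_jx_n$.

*Step 3.* Let $x_{n+1}$ minimize $D_f(\cdot,x_0)$ on $C_n\cap Q_n$, where
$$C_n=\{v\in C:D_f(v,\bar z_n)\le D_f(v,x_n),\ D_{f_0}(v,\bar u_n)\le D_{f_0}(v,x_n)\},$$
$$Q_n=\{v\in E:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\}.$$

**Corollary 1.** *Let $E$ be UMD, let $g_i$ and $T_j$ be as above, and suppose that $\mathrm{Sol}=\bigcap_iEP(g_i)\cap\bigcap_j\operatorname{Fix}T_j\ne\emptyset$. Then Algorithm 2 converges strongly to a minimizer of $D_f(\cdot,x_0)$ on $\mathrm{Sol}$.*

**Proof.** Once $f$ is available, the usual hybrid argument applies [23]. The sets $C_n$ are closed and convex, and they contain $\mathrm{Sol}$ by (11) and A1. The optimality condition in Step 3 gives $C_n\cap Q_n\subset Q_{n+1}$. Hence $\mathrm{Sol}\subset Q_n$ by induction. For $v\in Q_n$,
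$$D_f(v,x_n)+D_f(x_n,x_0)\le D_f(v,x_0). \tag{16}$$
So $D_f(x_n,x_0)$ is bounded and nondecreasing, and $x_{n+1}-x_n\to0$.

Since $x_{n+1}\in C_n$, both $\bar z_n-x_n$ and $\bar u_n-x_n$ tend to $0$. By (11) with $v\in\mathrm{Sol}$ and by Step 2, so do $y_n^i-x_n$, $z_n^i-x_n$ and $T_jx_n-x_n$ for all $i,j$. Then (11) gives $\liminf g_i(y_n^i,v)\ge0$ for every $v\in C$.

Let $w$ be a weak cluster point of $(x_n)$. By A4, using Minty's lemma in the monotone case, $w\in\mathrm{Sol}$. Weak lower semicontinuity and (16) give
$$D_f(w,x_0)\le\lim D_f(x_n,x_0)\le\inf_{v\in\mathrm{Sol}}D_f(v,x_0).$$
Finally, (16) with $v=w$ shows that $D_f(w,x_n)\to0$. ∎

## 4. Examples

**Example 1** (Nash–Cournot systems). Let $P,Q:E\to E^*$ be bounded linear operators, let $w^*\in E^*$, and let $\psi:C\to\mathbb R$. For
$$g(x,y)=\langle Px+Qy+w^*,y-x\rangle+\psi(y)-\psi(x),$$
we have
$$\delta_g(x,y,z)=\langle P(x-y),z-y\rangle+\langle Q(z-y),y-x\rangle.$$
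So (2) holds for any $L\ge(\|P\|+\|Q\|)/2$. In a UMD space, every finite system of such bifunctions therefore satisfies (BL) for a common admissible $f$.

**Example 2** (A concrete function on $L_p\times L_q$). Let $2<p<\infty$ and $1/p+1/q=1$. On $\mathbb R^2$, put
$$\rho=|u|^p+|v|^q,\qquad\Phi=\rho+\varepsilon\,\frac{u^2v^2}{\rho},\qquad\Phi(0,0)=0.$$
This is a variant of the Bellman function of Nazarov and Treil [24]. The dilation $(u,v)\mapsto(t^{1/p}u,t^{1/q}v)$ multiplies $\rho$ and $\Phi$ by $t$.

On $\{\frac12\le\rho\le2\}$, the Hessian of $\rho/2$ dominates $c\operatorname{diag}(|u|^{p-2},1)$ for some $c>0$. The function $u^2v^2/\rho$ is $C^2$ there, and its second $u$-derivative at $u=0$ is $2|v|^{2-q}>0$. Considering small $|u|$ and the remaining points separately, we see that $\Phi-\rho/2$ is locally strongly convex there when $\varepsilon>0$ is small. By dilation and continuity, it is convex on $\mathbb R^2$. In particular, $\Phi$ is strictly convex.

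There is $K$ such that, with $h=y-x$ and $k=z-y$,
$$|h_1k_2|+|h_2k_1|\le K\big(D_\Phi(y,x)+D_\Phi(z,y)\big)\qquad\forall x,y,z\in\mathbb R^2. \tag{17}$$
Indeed, both sides scale alike, so we may assume $\max(\rho(x),\rho(y),\rho(z))=1$. If the ratio of the two sides were unbounded, a sequence of triples along which it tends to infinity would accumulate at $x=y=z$ with $\rho(x)=1$. Near such a point, strong convexity bounds the ratio.

Integrating (17) shows that $g_J$ satisfies (BL) on $L_p(\mu)\times L_q(\mu)$ for
$$f(u,v)=K\int\Phi(u,v)\,d\mu.$$
This function is admissible. Uniform convexity on balls follows from the convexity of $\Phi-\rho/2$. For every $\eta>0$, dilation and compactness give $c_\eta$ with
$$|\partial_1\Phi(x)-\partial_1\Phi(y)|^q+|\partial_2\Phi(x)-\partial_2\Phi(y)|^p\le\eta\big(\rho(x)+\rho(y)\big)+c_\eta\,\rho(x-y).$$
This yields uniform continuity of $\nabla f$ on balls. By Theorem 3(ii), some coupling of $u$ and $v$ is unavoidable when $L_p(\mu)$ is infinite-dimensional.

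**Example 3** (Failure without shifts). Let $2<p<\infty$ and $1/p+1/q=1$. We construct one Lipschitz monotone $F:\ell_p\to\ell_q$ such that $g_F$ itself satisfies (BL) on $\ell_p$ for no admissible $f$. A related example, due to Zelený, is a $C^{1,1}$ function on $\ell_p$ that is not a difference of continuous convex functions; see [8].

Split the coordinates into blocks, one of each size $n$. In the block of size $n$, denote the unit vectors by $e_1,\dots,e_n$ and put $t=n^{-1/p}$. For $k\le n$ and signs $\varepsilon_i$, let $z=t\sum_{i<k}\varepsilon_ie_i$, and form the pair
$$(w,\xi)=\big(z+\tfrac t2\varepsilon_ke_k,\ \tfrac t4\varepsilon_ke_k\big).$$
These pairs form a monotone set. For two pairs in the same block with indices $k<k'$, we have $\langle\xi,w-w'\rangle\ge-t^2/8$ and $\langle\xi',w'-w\rangle=t^2/8$. For equal indices or different blocks, both terms are nonnegative.

Extend this set to a maximal monotone operator $A$. Let $F=(A^{-1}+J_q)^{-1}$, where $J_q$ is the normalized duality map of $\ell_q$. This Yosida approximation is defined on all of $\ell_p$ [25]. Since $J_q$ is $(q-1)$-strongly monotone,
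$$\langle Fx-Fy,x-y\rangle\ge(q-1)\|Fx-Fy\|^2.$$
So $F$ is monotone and Lipschitz. By construction, $F(z\pm\frac{3t}4e_k)=\pm\frac t4e_k$.

Condition (BL) at the triple $(x,y,x)$ says that $\langle Fx-Fy,x-y\rangle\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$. Applying it to the points $z\pm\frac{3t}4e_k$ and using convexity gives
$$f(z+te_k)+f(z-te_k)-2f(z)=\int_0^t\langle\nabla f(z+se_k)-\nabla f(z-se_k),e_k\rangle\,ds\ge\frac{t^2}8.$$
Averaging over the signs and summing over $k$, we obtain
$$\mathbb Ef\Big(t\sum_{i\le n}r_ie_i\Big)\ge f(0)+\frac{n^{1-2/p}}{16}.$$
Thus $f$ is unbounded on the unit sphere and is not admissible.

## 5. Conclusions

In UMD spaces, the Bregman–Lipschitz hypothesis of [5,7] can be obtained from condition (2), which mentions no Bregman function. For Lipschitz monotone operators on such spaces, taken with their shifts, that hypothesis is also necessary for the constant-stepsize extragradient method to converge. Reflexivity alone is not enough, even for a bilinear saddle problem.

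The function in Theorem 1 comes from a duality argument, and we make no claim about the cost of its proximal subproblems. The necessity results concern constant stepsizes and do not exclude line searches.
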